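\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Converse of the S-Lemma for Non-Convex Composite Functions}
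\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the non-convex composite problems $\min_x f_0(x)+V(\Phi(x))$ for which duality based on convex Lagrangians is exact. Here $V$ is any proper closed convex function on $\real^m$, and $f_0$ and $\Phi$ are only assumed continuous. Under a coercivity assumption, we give a necessary and sufficient condition for the gap to vanish under all canonical perturbations. We then prove that this condition is rigid. After a linear change of variables, the only terms that restrict the dual feasible set are quadratic or block separable, and that set is cut out of the domain of $V^*$ by a linear matrix inequality. A special case answers a question of Latorre on sums of squares of quadratics.

We also consider the unrestricted Lagrangian dual, for linear classes of smooth functions on an $n$-dimensional manifold that contain analogues of the linear and proximal terms. Such a class has strong duality with $m$ multipliers if and only if all its critical points of index less than $m$ are global minimizers. For every fixed $m$, the largest class with this property has dimension $(c_m+o(1))n^2$, where $c_1=1/2$, $c_2=1/4$ and $c_m=1/(8\lceil m/4\rceil^2)$ for $m\ge3$. For all $m\geq 3$, this value is reached by quadratic matrix programs over the quaternions.
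\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:prim}
\min_{x\in\real^n}\; f_0(x)+V(\Phi(x)),
\end{equation}
with the following data:
\begin{itemize}
\item a proper, convex and lower semicontinuous (lsc) function $V$ on $\real^m$;
\item a continuous function $f_0$ and a continuous mapping $\Phi=(f_1,\dots,f_m)$.
\end{itemize}
Since $V$ may be an indicator function, every nonlinear program with continuous data has this form.

Latorre \cite{lat} calls $V\circ\Phi$ an \emph{implicit convex function}. Following Rockafellar \cite{rock74}, he associates with it the Lagrangian $f_0+\langle\sigma,\Phi\rangle-V^*(\sigma)$, and he maximizes the dual function over the set $D^+$ of multipliers for which the Lagrangian is convex in $x$. On this set the dual function can be evaluated by convex minimization. Weak duality always holds. Strong duality is established in \cite{lat} for two problems that involve the square of one quadratic function. For the problem
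\begin{equation}\label{eq:sos}
\min_x\ \sum_{i=1}^m q_i(x)^2\quad\text{s.t.}\quad q_0(x)\le0,
\qquad q_i(x)=x^TA_ix+2b_i^Tx+c_i,
\end{equation}
it is left open which conditions, if any, close the gap.

Both strong duality theorems in \cite{lat} come from the convexity result behind the S-lemma \cite{polik}, although the framework admits every continuous mapping. This raises a broader question: which non-convex data, quadratic or not, have an exact dual?

For quadratic data, sufficient conditions are known for separable problems \cite{bt}, for two constraints in complex variables \cite{be}, and for quadratic matrix programs with at least as many columns as constraints \cite{beck}. The work closest to our first theorem is that of Wang and K{\i}l{\i}n\c{c}-Karzan \cite{wk1,wk2}. They study quadratic programs through the cone of convex multipliers, and they characterize convex hull exactness, under a facial exposedness assumption, by the existence of rounding directions. The lines used in our criterion play the role of those directions.

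For general data, the absence of a Lagrangian duality gap amounts to the value function being closed and convex \cite{rock74}; see \cite{vielma} for a recent treatment of composite functions in this framework. That equivalence does not say which data have the property. Topological sufficient conditions are given in \cite{rsw,cdrs}, and conditions that yield both an exact relaxation and the absence of spurious local minima are given in \cite{zl}. We know of no earlier converse that derives the form of the data, or the size of a class of functions, from strong duality. Our reduction from functions to their Hessians at one point follows an idea of Kuiper \cite{kuiper} in the theory of tight immersions.

We prove four theorems:
\begin{itemize}
\item A necessary and sufficient condition for the dual over $D^+$ to be exact, for every $V$ and all continuous data that satisfy a coercivity assumption (Theorem \ref{th:crit}). It answers the question on Problem \eqref{eq:sos} (Corollary \ref{cor:sos});
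\item A classification of the data with an exact dual, which shows that the only mechanisms besides convexity are the quadratic one and the separable one (Theorem \ref{th:normal});
\item For linear classes of smooth functions on a manifold, and for the unrestricted Lagrangian dual, the equivalence between strong duality and the global optimality of all critical points of index less than $m$ (Theorem \ref{th:index});
\item The asymptotically sharp size of the largest such class, for every $m$ (Theorem \ref{th:size}). In particular, no choice of manifold or of non-quadratic functions improves on the quaternionic version of Beck's quadratic matrix programs by more than lower order terms when $m\ge3$.
\end{itemize}

Section \ref{sec:def} sets up the dual problem, and Section \ref{sec:strong} contains the criterion and the classification. Section \ref{sec:class} deals with classes of functions, and Section \ref{sec:concl} concludes. The more technical arguments are in Appendix \ref{ap}.

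\medskip\noindent
\textbf{Notations.} We write $\inte$, $\ri$ and $\bd$ for the interior, relative interior and boundary of a set, and a bar for its closure. The Euclidean norm is $|\cdot|$, the conjugate of $V$ is $V^*$, and $S^n$ is the space of real symmetric $n\times n$ matrices, which we identify with quadratic forms. The \emph{index} of a form is its number of negative eigenvalues, and its \emph{nullity} is the dimension of its kernel. The index of a critical point, possibly degenerate, is the index of the Hessian. A \emph{quadratic} is a polynomial of degree at most two.

\section{Problem Definition and General Properties}\label{sec:def}

We first define the perturbed problems and the notion of exactness. We then describe the boundary of the dual feasible set, where exactness is decided.

\subsection{The Perturbed Primal and Dual Problems}

For $\sigma\in\real^m$, let
\[
h_\sigma=f_0+\langle\sigma,\Phi\rangle,\qquad
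\Gamma=\{\sigma: h_\sigma\text{ is convex}\},\qquad
D=\dom V^*,\qquad D^+=D\cap\Gamma .
\]
The canonical perturbations of Problem \eqref{eq:prim} shift $\Phi$ by $u\in\real^m$ and tilt the objective by $v\in\real^n$. The primal value, the dual function and the dual value are
\begin{align*}
p(u,v)&=\inf_x\,\{f_0(x)-\langle v,x\rangle+V(\Phi(x)-u)\},\\
g_{u,v}(\sigma)&=\inf_x\,\{h_\sigma(x)-\langle v,x\rangle\}-\langle\sigma,u\rangle-V^*(\sigma),\\
d(u,v)&=\sup_{\sigma\in D^+}g_{u,v}(\sigma).
\end{align*}
The Fenchel--Young inequality gives $d\le p$.

\begin{definition}
The duality is \emph{exact} if $p(u,v)=d(u,v)$ for all $(u,v)$. It is \emph{completely exact} if it is exact for every mapping $x\mapsto\Phi(x)+Bx$, $B\in\real^{m\times n}$, in place of $\Phi$.
\end{definition}

Complete exactness is the kind of statement that the S-lemma provides, with no restriction on the linear and constant terms. The following assumption is in force until the end of Section \ref{sec:strong}.

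\begin{assumption}\label{as:1}
There is $\hat\sigma\in\inte D^+$ such that $h_{\hat\sigma}(x)/|x|\to\infty$ as $|x|\to\infty$.
\end{assumption}

For quadratic data, this is the usual requirement that the Lagrangian has a positive definite Hessian for some multiplier in $\inte D$. The primal objective is at least $h_{\hat\sigma}(x)-\langle v,x\rangle-\langle\hat\sigma,u\rangle-V^*(\hat\sigma)$. Therefore $p(u,v)$ is attained whenever it is finite, and $p(\cdot,v)$ is proper and lsc.

\subsection{The Boundary of the Dual Feasible Set}

We identify a vector $a=(a_0,a')\in\real\times\real^m$ with the affine function $a(\tau)=a_0+\langle\tau,a'\rangle$. If $F=(f_0,\Phi)$, then $F(x)$ is the function $\tau\mapsto h_\tau(x)$. Let
\[
\delta(x,y)=\tfrac12F(x)+\tfrac12F(y)-F\big(\tfrac{x+y}2\big).
\]
The set $\Gamma$ is defined by the inequalities $\delta(x,y)(\tau)\ge0$ for all $x,y$. Hence it is closed and convex.

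\begin{definition}
Let $\Sigma=\bd\Gamma\cap\inte D$. A point $\sigma\in\Sigma$ is \emph{regular} if $\Gamma$ has only one supporting hyperplane at $\sigma$. We then write $\nu_\sigma$ for the inner unit normal, $\Pi_\sigma$ for the orthogonal projection onto $\nu_\sigma^\perp$, and $a_\sigma(\tau)=\langle\tau-\sigma,\nu_\sigma\rangle$.
\end{definition}

The boundary of $\Gamma$ is locally the graph of a convex function. Regular points are thus dense in $\Sigma$ \cite[Theorem 25.5]{rock70}.

\begin{lemma}\label{le:aff}
Let $\sigma$ be regular and let $h_\sigma$ be affine on a convex set $M$. Then $\delta(x,y)\in\real_+a_\sigma$ for all $x,y\in M$. In particular, $\Pi_\sigma\Phi$ is affine on $M$.
\end{lemma}
\begin{proof}
The affine function $\delta(x,y)$ is nonnegative on $\Gamma$ and vanishes at $\sigma$, so it is a nonnegative multiple of $a_\sigma$. The continuous mapping $\Pi_\sigma\Phi$ therefore preserves midpoints on $M$.
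\end{proof}

\begin{lemma}\label{le:cut}
If a convex set $G\supseteq\Gamma$ has no regular point in its interior, then $G\cap\overline D\subseteq\Gamma$.
\end{lemma}
\begin{proof}
Suppose that $\tau\in G\cap\overline D$ and $\tau\notin\Gamma$. Take an open ball $O_0\subseteq D^+$ and let $O=\bigcup_{0\le t<1}((1-t)O_0+t\tau)$. This open convex set lies in $\inte G\cap\inte D$, and it meets both $\Gamma$ and its complement. Hence it meets $\Sigma$ and contains a regular point, a contradiction.
\end{proof}

For $\sigma\in\Gamma$, let $K_\sigma$ be the \emph{lineality space} of $h_\sigma$, which consists of the vectors $k$ such that $h_\sigma$ is affine on every line $x+\real k$. Its standard properties are listed in Proposition \ref{pr:conv} of Appendix \ref{ap}. If $\sigma$ is regular, Lemma \ref{le:aff} shows that
\[
S_{\sigma,x}:K_\sigma\to\nu_\sigma^\perp,\qquad S_{\sigma,x}k=\Pi_\sigma\big(\Phi(x+k)-\Phi(x)\big),
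\]
is a linear map. It depends continuously on $x$.

\section{Strong Duality Results for Continuous Data}\label{sec:strong}

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}\label{th:crit}
Let Assumption \ref{as:1} hold.
\begin{enumerate}
\item[(i)] The duality is exact if and only if $\ker S_{\sigma,x}\ne\{0\}$ for every regular $\sigma$ and every $x$. This means that through every point there is a line on which $h_\sigma$ is affine and $\Phi$ varies only in the direction $\nu_\sigma$.
\item[(ii)] The duality is completely exact if and only if $\dim K_\sigma\ge m$ for every $\sigma\in\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity in (i).} Fix a regular $\sigma$ and drop it from the notation $h_\sigma,K_\sigma,\nu_\sigma,\Pi_\sigma,S_{\sigma,x}$. Write $h-v$ for $h-\langle v,\cdot\rangle$, and let $M(v)=\argmin(h-v)$. This set is convex and invariant under translation by $K$. By Lemma \ref{le:aff}, $\Pi\Phi$ is affine on it. Consequently $S_x$ is the same map for all $x\in M(v)$.

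First let $v\in\ri\dom h^*$ and $x_0\in M(v)$. Since $\sigma\in\inte D$, the set $\partial V^*(\sigma)$ is nonempty and bounded. Choose $y$ in it and put $u_t=\Phi(x_0)+t\nu-y$ for $t>0$. For $\tau\in D^+$, we evaluate the infimum in $g_{u_t,v}(\tau)$ at $x_0$ and use the subgradient inequality for $V^*$. This gives
\[
g_{u_t,v}(\tau)\le g_{u_t,v}(\sigma)+\langle\tau-\sigma,\Phi(x_0)-u_t-y\rangle
=g_{u_t,v}(\sigma)-t\,a_\sigma(\tau)\le g_{u_t,v}(\sigma).
\]
By exactness, $p(u_t,v)=g_{u_t,v}(\sigma)$. Let $x_t$ attain this value, and let $y_t=\Phi(x_t)-u_t$. Then
\[
\big[(h-v)(x_t)-\min(h-v)\big]+\big[V(y_t)+V^*(\sigma)-\langle\sigma,y_t\rangle\big]=0 .
\]
Both brackets are nonnegative, so $x_t\in M(v)$ and $y_t\in\partial V^*(\sigma)$. It follows that $\Phi(x_t)=t\nu+O(1)$, and hence $|x_t|\to\infty$ as $t\to\infty$.

Write $x_t=x_t'+k_t$ with $k_t\in K$ and $x'_t\in M(v)\cap K^\perp$. The last set is compact by Proposition \ref{pr:conv}. Thus $|k_t|\to\infty$, while $S_{x_0}k_t=\Pi\Phi(x_t)-\Pi\Phi(x_t')$ stays bounded. Therefore $S_{x_0}$ is not injective.

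Now let $x$ be arbitrary. Take $v\in\partial h(x)$ and $\bar v\in\ri\dom h^*$. For $0<s<1$, the point $v_s=(1-s)v+s\bar v$ lies in $\ri\dom h^*$, so we can choose $z_s\in M(v_s)\cap K^\perp$. From $(h-v_s)(z_s)\le(h-v_s)(x)$ and $x\in M(v)$ we obtain $(h-\bar v)(z_s)\le(h-\bar v)(x)$. The points $z_s$ are thus bounded, and as $s\to0$ they have a cluster point $z\in M(v)$. No $S_{z_s}$ is injective. By continuity, $S_x=S_z$ is not injective either.

\emph{Sufficiency in (i).} The hypothesis is unaffected by a tilt of $f_0$, so we take $v=0$ and write $p(u)=p(u,0)$. The set $\cE=\{(r,u):r\ge p(u)\}$ is closed. Hence
\[
\cR=\{a\in\real^{1+m}:\ \cE+ta\subseteq\cE\text{ for all }t\ge0\}
\]
is a closed convex cone. We exhibit two families of its elements.

If $a\ge0$ on $D$, then $V(y-a')\le V(y)+a_0$ for all $y$, because $V=V^{**}$. This gives $p(u+a')\le p(u)+a_0$. The same holds for $ta$, so $a\in\cR$.

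Next let $\sigma$ be regular. Given $x$, choose $0\ne k\in\ker S_{\sigma,x}$, with the sign for which $h_\sigma(x+sk)\le h_\sigma(x)$ for $s\ge0$. Then $\Phi(x+sk)=\Phi(x)+\theta(s)\nu_\sigma$, where $\theta$ is continuous and $\theta(0)=0$. Moreover
\[
h_{\hat\sigma}(x+sk)\le h_{\hat\sigma}(x)+\theta(s)\,a_\sigma(\hat\sigma),\qquad a_\sigma(\hat\sigma)>0,
\]
so $\theta(s)\to\infty$. For every $t\ge0$ there is consequently a point $x'=x+sk$ with
\[
\Phi(x')=\Phi(x)+t\nu_\sigma,\qquad f_0(x')\le f_0(x)-t\langle\sigma,\nu_\sigma\rangle .
\]
Thus $p(u+t\nu_\sigma)\le p(u)-t\langle\sigma,\nu_\sigma\rangle$, which says that $a_\sigma\in\cR$.

By Lemma \ref{le:cut}, the inequalities $a\ge0$ from these two families define the nonempty set $\Gamma\cap\overline D$. The first family contains the constant $1$. The Farkas lemma for infinite systems \cite[Chapter 3]{gl} states that an affine function that is nonnegative on the solution set of a consistent system lies in the closed convex cone generated by the system and the constant $1$. Hence $\cR$ contains every affine function that is nonnegative on $\Gamma$.

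We can now show that $\cE$ is convex. Let $(r_1,u_1),(r_2,u_2)\in\cE$ have midpoint $(\bar r,\bar u)$. Let $x_i$ attain $p(u_i)$, let $\bar x=(x_1+x_2)/2$, and let $a=\delta(x_1,x_2)\in\cR$. By the convexity of $V$,
\[
f_0(\bar x)+V\big(\Phi(\bar x)-(\bar u-a')\big)\le\bar r-a_0 .
\]
So $(\bar r,\bar u)-a\in\cE$, and therefore $(\bar r,\bar u)\in\cE$.

We have $\inf_{u}\{p(u)+\langle\sigma,u\rangle\}=\inf h_\sigma-V^*(\sigma)$. The Fenchel--Moreau theorem now gives $p(u)=\sup_{\sigma\in\real^m}g_{u,0}(\sigma)$. If $g_{u,0}(\sigma)>-\infty$, then $\sigma\in D$ and $r+\langle\sigma,u\rangle$ is bounded below on $\cE$. This forces $a(\sigma)\ge0$ for all $a\in\cR$, and so $\sigma\in\Gamma$. The supremum is therefore $d(u,0)$.

\emph{Proof of (ii).} Adding $Bx$ to $\Phi$ does not change $\Gamma$, $K_\sigma$ or the validity of Assumption \ref{as:1}. It adds $\Pi_\sigma B$ to $S_{\sigma,x}$, whose target has dimension $m-1$. If $\dim K_\sigma\ge m$, the sum is never injective. If $\dim K_\sigma<m$, some $B$ makes it injective at $x=0$. This proves the statement for regular points. If $\sigma_j\to\sigma$ in $\Sigma$, any limit of $m$-dimensional subspaces of $K_{\sigma_j}$ lies in $K_\sigma$. So the bound extends from the regular points to all of $\Sigma$.
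\end{proof}

\begin{remark}
The outer function enters the criterion only through $\inte D$. For instance, $V(y)=|y|^2$ and the indicator function of a nonempty compact convex set have an exact dual for the same pairs $(f_0,\Phi)$.
\end{remark}

\begin{example}\label{ex:1}
We apply the criterion to three problems.
\begin{enumerate}
\item For the function $\beta x^2+e^{-x^2}$ studied in \cite{lat}, with $\beta>0$, $\Phi=x^2$ and $V(y)=e^{-y}$, we have $\Sigma=\{-\beta\}$ and $h_{-\beta}=0$. The duality is completely exact.
\item Let $x=(y_1,\dots,y_m,z)$, where each block $y_j$ has positive dimension. Let $f_0$ be a convex function of $z$, and let $f_j$ be a convex function of $(y_j,z)$ with superlinear growth. Let $D=\real^m$. Then $\Gamma=\real^m_+$, and on the facet $\sigma_j=0$ any line in the block $y_j$ satisfies the criterion. The duality is exact, although the data need not be quadratic or smooth.
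\item For $f_0=x^4$, $\Phi=x^2$ and $V(y)=y^2$, we have $\Sigma=\{0\}$ and $K_0=\{0\}$. Accordingly, $p(1,0)=1/2$ and $d(1,0)=0$.
\end{enumerate}
\end{example}

\subsection{Classification of the Problems with an Exact Dual}

We now prove that the quadratic and the separable constructions account for every case.

\begin{definition}\label{def:nf}
Problem \eqref{eq:prim} has a \emph{normal form} if there is a decomposition $\real^n=W\oplus Y_1\oplus\dots\oplus Y_r\oplus Z$, with components $x=(w,y_1,\dots,y_r,z)$, such that the following two conditions hold.
\begin{enumerate}
\item For all $\sigma\in\real^m$,
\begin{equation}\label{eq:nf}
h_\sigma(x)=q_\sigma(x)+\sum_{j=1}^r a_j(\sigma)\,\psi_j(y_j,z)+\chi_\sigma(z).
\end{equation}
Here $q_\sigma$, $a_j(\sigma)$ and $\chi_\sigma$ depend affinely on $\sigma$. The function $q_\sigma$ is quadratic, and it is affine on the subspace $w=0$. The functions $\psi_j$ and $\chi_\sigma$ are continuous, and $\psi_j$ is convex in $y_j$.
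\item With $\cA(\sigma)=\nabla^2_{ww}q_\sigma\oplus a_1(\sigma)I_{Y_1}\oplus\dots\oplus a_r(\sigma)I_{Y_r}$, we have
\begin{equation}\label{eq:lmi}
D^+=\{\sigma\in D:\ \cA(\sigma)\succeq0\}.
\end{equation}
\end{enumerate}
\end{definition}

The second condition is the essential one. It says that the dependence on $z$, which has no prescribed form, places no restriction on the multipliers. The case $Z=\real^n$ is the convex case $D^+=D$.

\begin{theorem}\label{th:normal}
Let Assumption \ref{as:1} hold.
\begin{enumerate}
\item[(i)] If the duality is exact, the problem has a normal form. In particular, $D^+$ is cut out of $D$ by a linear matrix inequality of order at most $n$.
\item[(ii)] The duality is completely exact if and only if the problem has a normal form in which $\cA(\sigma)$ has nullity at least $m$ for every $\sigma\in\Sigma$.
\end{enumerate}
\end{theorem}

To prepare the proof, define the space of \emph{quadratic directions}
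\[
W=\{w\in\real^n:\ \text{the distributional derivative }\partial_wF\text{ is an affine mapping}\}.
\]
By Lemma \ref{le:aff}, the space $K_\sigma$ of a regular point depends only on $a=a_\sigma$, and we denote it by $K(a)$. The source of the rigidity is the next lemma, proved in Appendix \ref{ap}.

\begin{lemma}\label{le:ind}
As $a$ ranges over the distinct functions $a_\sigma$ with $\sigma$ regular, the subspaces $(K(a)+W)/W$ of $\real^n/W$ are linearly independent. In particular, $K(a)\subseteq W$ with at most $n$ exceptions.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:normal}]
Assume exactness, so that $K(a)\neq\{0\}$ for every $a$ by Theorem \ref{th:crit}. Among the exceptions in Lemma \ref{le:ind}, let $a_1,\dots,a_r$ be those for which the face $\Gamma\cap\{a=0\}$ has dimension $m-1$. Let $Y_j$ be a complement of $K(a_j)\cap W$ in $K(a_j)$. The sum $W\oplus Y_1\oplus\dots\oplus Y_r$ is direct by the lemma. Let $Z$ be a complement of it, and put $X=Y_1\oplus\dots\oplus Y_r\oplus Z$.

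For $\xi\in X$ and $w\in W$,
\[
F(\xi+w)-F(\xi)=\int_0^1\partial_wF(\xi+tw)\,dt
\]
is a quadratic mapping of $(\xi,w)$ that vanishes at $w=0$. It remains to describe $F$ on $X$.

Let $\tau\in\Gamma\cap\{a_j=0\}$. By Lemma \ref{le:aff}, the convex function $h_\tau$ is affine along $Y_j$. By Proposition \ref{pr:conv}, its slope along $Y_j$ is the same at all points. These $\tau$ affinely span the hyperplane $a_j=0$, and two affine functions that agree on this hyperplane differ by a multiple of $a_j$. So there is a linear map $\ell_j:Y_j\to\real^{1+m}$ such that
\[
F(x+k)-F(x)-\ell_j(k)\in\real a_j\qquad\text{for all }x\in\real^n,\ k\in Y_j .
\]
Let $\tilde F=F-\sum_j\ell_j(y_j)$ on $X$. Its mixed differences along $Y_i$ and $Y_j$, for $i\ne j$, lie in $\real a_i\cap\real a_j=\{0\}$. Hence
\[
\tilde F(y_1+\dots+y_r+z)=\tilde F(z)+\sum_j\big[\tilde F(y_j+z)-\tilde F(z)\big]=\tilde F(z)+\sum_j\psi_j(y_j,z)\,a_j .
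\]
This proves \eqref{eq:nf}. The convexity of $\psi_j$ in $y_j$ follows from that of $h_{\hat\sigma}$, since $a_j(\hat\sigma)>0$.

For \eqref{eq:lmi}, let $G=\{\sigma:\cA(\sigma)\succeq0\}$, which contains $\Gamma$. Assumption \ref{as:1} gives $\cA(\hat\sigma)\succ0$, so $\cA$ is nonsingular on $\inte G$. Let $\Sigma'$ be the set of regular points with $K_\sigma\subseteq W$ or $a_\sigma\in\{a_1,\dots,a_r\}$. By construction,
\begin{equation}\label{eq:ker}
\{0\}\ne K_\sigma\subseteq\ker\cA(\sigma)\qquad\text{for }\sigma\in\Sigma'.
\end{equation}
The other regular points lie in finitely many faces of dimension at most $m-2$, so $\Sigma'$ is dense in $\Sigma$. Thus $\cA$ is singular on $\Sigma$, and $\inte G$ contains no regular point. Lemma \ref{le:cut} gives \eqref{eq:lmi}, which proves (i).

If the duality is completely exact, Theorem \ref{th:crit} and \eqref{eq:ker} show that $\cA$ has nullity at least $m$ on $\Sigma'$. By density, the same holds on $\Sigma$. Conversely, take any normal form and any $\sigma\in\Sigma$. The function $h_\sigma$ is affine on $\real k$ if $k\in\ker\nabla^2_{ww}q_\sigma$, and also if $k\in Y_j$ and $a_j(\sigma)=0$. By Proposition \ref{pr:conv}, $\ker\cA(\sigma)\subseteq K_\sigma$. Theorem \ref{th:crit} then completes the proof of (ii).
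\end{proof}

\subsection{Sums of Squares of Quadratics with a Quadratic Constraint}

The dual of Problem \eqref{eq:sos} considered in \cite{lat} is the semidefinite form of
\begin{equation}\label{eq:sosd}
\sup_{\lambda\ge0,\ \sigma\in\real^m}\Big\{\inf_x\Big(\lambda q_0(x)+\sum_{i=1}^m\sigma_iq_i(x)\Big)-\frac14|\sigma|^2\Big\}.
\end{equation}

\begin{corollary}\label{cor:sos}
Suppose that $A(\sigma)=A_0+\sum_i\sigma_iA_i$ is positive definite for some $\sigma$. If every singular positive semidefinite $A(\sigma)$ has nullity at least $m$, then \eqref{eq:sos} and \eqref{eq:sosd} have the same value for all $b_i$ and $c_i$. Otherwise, there are $b_i$ and $c_i$ for which the constraint is strictly feasible and the gap is positive.
\end{corollary}
\begin{proof}
Let $f_0=q_0$ and $\Phi=(q_1,\dots,q_m)$. Then $K_\sigma=\ker A(\sigma)$ on $\Gamma$, and $\inf h_\sigma=-\infty$ outside $\Gamma$.

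Assume the nullity condition. The value of \eqref{eq:sosd} is nonnegative. Let $\gamma\geq0$ be smaller than the value of \eqref{eq:sos}, so that $\inf\{q_0:|\Phi|\le\sqrt\gamma\}>0$. Apply Theorem \ref{th:crit} with $V$ the indicator function of the ball of radius $\sqrt\gamma$. It gives $\sigma$ with $\inf h_\sigma>\sqrt\gamma\,|\sigma|$. The multipliers $(\lambda,\lambda\sigma)$ show that \eqref{eq:sosd} is at least
\[
\sup_{\lambda\ge0}\big\{\lambda\inf h_\sigma-\tfrac14\lambda^2|\sigma|^2\big\}\ge\gamma .
\]
Together with weak duality, this proves the first statement.

If the condition fails, let $V$ be the indicator function of $\{0\}$. Theorem \ref{th:crit} gives $b_i,c_i$ with $d=\sup_\sigma\inf h_\sigma<p(0,0)$. After changing $c_0$, we may assume $d<0<p(0,0)$. Then $\inf q_0\le d<0$. Since $p(\cdot,0)$ is lsc, the value of \eqref{eq:sos} is positive. The infimum in \eqref{eq:sosd} is at most $\lambda d<0$ when $\lambda>0$. It is nonpositive when $\lambda=0$, since otherwise $\inf h_{\hat\sigma+t\sigma}\to\infty$ as $t\to\infty$. So the value of \eqref{eq:sosd} is zero.
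\end{proof}

\begin{example}
The nullity condition always holds for $m=1$. It holds for Hermitian forms when $m=2$, and for matrices of the form $I_r\otimes\tilde A_i$ when $r\ge m$; these are the structures in \cite{be,beck}. It also holds when $m=8$, $A_0=I_{16}$ and $A_1,\dots,A_8$ are anticommuting symmetric involutions of $\real^{16}$. These matrices generate the full matrix algebra, so they have neither of the previous structures.
\end{example}

\section{Strong Duality Results for Classes of Functions}\label{sec:class}

One might hope to obtain much larger families with strong duality in two ways: by admitting multipliers whose Lagrangian is not convex, or by changing the variables and the domain nonlinearly. In this section we allow both.

Let $C$ be a smooth manifold without boundary, of dimension $n\ge m$. A \emph{class} is a linear space $\cF$ of twice continuously differentiable functions on $C$ that contains the constants. We call $e\in\cF$ \emph{dominant} if, for every $f\in\cF$, the function $e+tf$ has compact sublevel sets for all small $|t|$. In that case $f+te$ is dominant for all large $t$. On a compact manifold every function is dominant.

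\begin{assumption}\label{as:2}
For every $x\in C$, the differentials of the functions in $\cF$ span the cotangent space at $x$. Moreover, there is a dominant $e_x\in\cF$ that vanishes at $x$, is positive elsewhere, and has a positive definite Hessian at $x$.
\end{assumption}

These functions play the roles of the linear terms and of the proximal term $|\cdot-x|^2$.

\begin{definition}\label{def:order}
The class $\cF$ has \emph{strong duality of order $m$} if
\[
\inf_C\Big\{f_0+\sum_{i=1}^mf_i^2\Big\}=\sup_{\sigma\in\real^m}\Big\{\inf_Ch_\sigma-\frac14|\sigma|^2\Big\}
\]
whenever $f_0,\dots,f_m\in\cF$ and some $h_{\hat\sigma}$ is dominant.
\end{definition}

The supremum is now over all multipliers. Necessary conditions for this property therefore apply to the dual over $D^+$ as well.

\subsection{Strong Duality and Critical Points}

\begin{theorem}\label{th:index}
Under Assumption \ref{as:2}, the following statements are equivalent.
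\begin{enumerate}
\item[(a)] The class $\cF$ has strong duality of order $m$.
\item[(b)] We have $\inf_C\{f_0+V(\Phi)\}=\sup_\sigma\{\inf_Ch_\sigma-V^*(\sigma)\}$ for every proper convex lsc $V$ on $\real^m$ and all $f_0,\dots,f_m\in\cF$ such that $h_{\hat\sigma}$ is dominant for some $\hat\sigma\in\dom V^*$.
\item[(c)] For every $f\in\cF$, each critical point of index less than $m$ is a global minimizer of $f$.
\end{enumerate}
\end{theorem}

For $m=1$, the theorem says that a class satisfies the S-lemma, in the sense of (b), exactly when none of its members has a spurious second-order critical point. The index count in the first part of the proof is familiar from second-order optimality conditions \cite[Chapter 20]{as}.

\begin{proof}
Clearly (b) implies (a).

\emph{(c) implies (b).} Let $\varphi(u)=\inf\{f_0(x):\Phi(x)=u\}$. We claim that
\begin{equation}\label{eq:val}
\varphi(u)=\sup_\sigma\{\inf h_\sigma-\langle\sigma,u\rangle\}.
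\end{equation}
After replacing $\Phi$ by $\Phi-u$ and then $f_0$ by $h_{\hat\sigma}$, we may assume that $u=0$ and that $f_0$ has compact sublevel sets. Let $d$ be the right-hand side of \eqref{eq:val}, so that $d\le\varphi(0)$.

For $t\ge0$, let $\theta(t)=\min(f_0+t|\Phi|)$. This function is concave, nondecreasing and upper semicontinuous, hence continuous. It satisfies $\theta(0)\le d$, and $\theta(t)\to\varphi(0)$ as $t\to\infty$ by compactness.

Let $x$ attain $\theta(t)$, with $t>0$. If $\Phi(x)=0$, then $\theta(t)=\varphi(0)$. Otherwise put $\eta=\Phi(x)/|\Phi(x)|$ and $\sigma=t\eta$. Then $x$ is a critical point of $h_\sigma$. In a chart, with $J$ the Jacobian of $\Phi$ at $x$, we have
\[
\nabla^2h_\sigma(x)+\frac{t}{|\Phi(x)|}\,J^T(I-\eta\eta^T)J\succeq0 .
\]
The second term has rank at most $m-1$, so $x$ has index less than $m$ for $h_\sigma$. By (c), $\theta(t)=h_\sigma(x)=\inf h_\sigma\le d$.

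Thus $\theta$ takes no value strictly between $d$ and $\varphi(0)$. By continuity $\varphi(0)=d$, which proves \eqref{eq:val}. In particular $\varphi$ is proper, convex and lsc. Its conjugate $\varphi^*(-\sigma)=-\inf h_\sigma$ is finite for $\sigma$ near $\hat\sigma$. Statement (b) now follows from Fenchel's duality theorem for $\varphi+V$ \cite[Theorem 31.1]{rock70}.

\emph{(a) implies (c).} Let $x$ be a critical point of $f$ of index $r<m$, and assume $f(x)=0$. Fix $\gamma>0$ and put $f_0=f+\gamma e_x$. The Hessian of $f_0$ at $x$ is positive definite on a subspace of codimension $r$. Choose $\ell=(\ell_1,\dots,\ell_r)$ in $\cF^r$ such that $\ell(x)=0$ and the differentials $d\ell_i(x)$ are independent and cut out this subspace. Then $f_0>0$ on $\{\ell=0\}\setminus\{x\}$ near $x$. For $\epsilon>0$, let
\[
\Phi=(\ell_1,\dots,\ell_r,e_x-\epsilon,0,\dots,0)\in\cF^m .
\]
The compact sets $\{e_x\le\epsilon\}$ shrink to $x$. So $\inf\{f_0:\Phi=0\}>0$ for small $\epsilon$.

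Some $h_{\hat\sigma}$ is dominant, so $f_0+|\Phi|^2\ge h_{\hat\sigma}-|\hat\sigma|^2/4$ has compact sublevel sets. It follows that $\inf(f_0+t|\Phi|^2)>0$ for large $t$. Applying (a) to $\sqrt t\,\Phi$, we obtain $\sigma\in\real^r$ and $\tau\in\real$ with
\[
f_0+\langle\sigma,\ell\rangle+\tau(e_x-\epsilon)\ge0\quad\text{on }C .
\]
Evaluation at $x$ gives $\tau\le0$.

Normalize $(1,\sigma,\tau)$ and let $\epsilon\to0$ along a subsequence. We obtain a unit vector $(\alpha,\bar\sigma,\bar\tau)$, with $\alpha\ge0\ge\bar\tau$, such that $\alpha f_0+\langle\bar\sigma,\ell\rangle+\bar\tau e_x\ge0$. This function vanishes at $x$, so its differential vanishes there, and $\bar\sigma=0$. If $\alpha=0$, then $-e_x\ge0$, which is false. Hence $\alpha>0$ and $f_0\ge0$. Letting $\gamma\to0$ gives $f\ge0$.
\end{proof}

\subsection{The Largest Classes with Strong Duality}

Let $\Delta(n,m)$ be the supremum of $\dim\cF$ over all $n$-dimensional manifolds and all classes that satisfy Assumption \ref{as:2} and have strong duality of order $m$. Define
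\[
c_m=\max_{\mu\in\mathbb{N},\ \mu\ge m}\frac{\gcd(\mu,4)}{2\mu^2}=
\begin{cases}
1/2,&m=1,\\
1/4,&m=2,\\
1/(8\lceil m/4\rceil^2),&m\ge3.
\end{cases}
\]

\begin{theorem}\label{th:size}
The supremum $\Delta(n,m)$ is finite, and it is attained by a class of quadratics on $\real^n$. For every fixed $m$,
\[
\lim_{n\to\infty}\frac{\Delta(n,m)}{n^2}=c_m .
\]
\end{theorem}

The main step is a result on spaces of matrices, which we prove in Appendix \ref{ap}.

\begin{proposition}\label{pr:gap}
Fix $m$. Let $\cL\subseteq S^n$ be a linear space that contains a positive definite matrix and no matrix with index in $\{1,\dots,m-1\}$. Then $\dim\cL\le(c_m+o(1))n^2$ as $n\to\infty$, uniformly in $\cL$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:size}]
Let $\cF$ be a class as above, and fix $x\in C$. The functions in $\cF$ with $f(x)=0$ and $df(x)=0$ form a subspace of codimension $n+1$. Let $\cL$ be the space of their Hessians at $x$. If such a Hessian vanishes, Theorem \ref{th:index}(c) applied to $f$ and $-f$ gives $f=0$. Hence $\dim\cF=n+1+\dim\cL$.

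The space $\cL$ contains $\nabla^2e_x(x)\succ0$. By (c), each of its elements of index less than $m$ is positive semidefinite. So $\cL$ satisfies the hypotheses of Proposition \ref{pr:gap}. Conversely, if $\cL$ satisfies those hypotheses, the quadratics on $\real^n$ with Hessian in $\cL$ satisfy Assumption \ref{as:2} and (c). This proves the first statement and the upper bound.

For the lower bound, let $\mu$ attain the maximum in the definition of $c_m$, and let $\kappa=\gcd(\mu,4)$. Let $\mathbb K$ be the real numbers, the complex numbers or the quaternions, according as $\kappa=1,2,4$. Put $k=\lfloor n/\mu\rfloor-1$, and consider the forms
\[
(X,y)\mapsto\operatorname{Re}\tr(X^*AX)+t|y|^2,\qquad X\in\mathbb K^{k\times(\mu/\kappa)},\quad y\in\real^{n-k\mu},
\]
where $A$ is a Hermitian $k\times k$ matrix over $\mathbb K$ and $t\in\real$. Each negative eigenvalue of $A$ contributes $\mu$ to the index, and $t<0$ contributes at least $\mu$. These forms span a space of dimension $1+k+\kappa k(k-1)/2=c_mn^2+O(n)$.
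\end{proof}

\begin{remark}
For $m=1$ the proof gives $\Delta(n,1)=\binom{n+2}{2}$, the counterpart of Kuiper's bound for tight immersions \cite{kuiper}. Thus no class that satisfies Assumption \ref{as:2} and properly contains the quadratics has strong duality of order one. The real quadratic matrix programs of \cite{beck} form a class of dimension $n^2/(2m^2)+O(n)$. By Theorem \ref{th:size}, they are asymptotically within a factor of four of the largest possible class.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under a coercivity assumption, exactness of the dual of an implicit convex problem is decided by the lineality spaces of the Lagrangians on the boundary of $D^+$. Although the data are only assumed continuous, exactness forces the part of the problem that restricts the multipliers to be quadratic or block separable. Admitting non-convex Lagrangians and arbitrary manifolds does not produce larger linear classes. There, strong duality is equivalent to a condition on critical points, and the largest classes are quadratic, with the size given in Theorem \ref{th:size}.

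These results concern exactness for whole families of problems. A single instance may have no gap even when the conditions fail. We have not treated data that are finite only on a proper convex subset of $\real^n$ in Theorems \ref{th:crit} and \ref{th:normal}, and we have not determined the lower order terms of $\Delta(n,m)$ for general $m$.

\appendix
\section{Technical Proofs}\label{ap}

The following facts are contained in Theorems 8.8 and 13.4 and Corollary 14.2.2 of \cite{rock70}.

\begin{proposition}\label{pr:conv}
Let $h:\real^n\to\real$ be convex. If $h$ is affine on a line, it is affine with the same slope on every parallel line. The directions of such lines form a subspace $K$. If $v\in\ri\dom h^*$, then $h-\langle v,\cdot\rangle$ is invariant under translation by $K$, and its restriction to $K^\perp$ has compact sublevel sets.
\end{proposition}

\subsection{Proof of Lemma \ref{le:ind}}

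Let $a^0,\dots,a^l$ be distinct functions of the form $a_\sigma$. Let $k_j\in K(a^j)$ satisfy $k_0+\dots+k_l=w\in W$. We must show that $k_0\in W$. Any two of the $a^j$ are linearly independent, because they have unit gradients and are positive at $\hat\sigma$.

Let $\tilde F$ be the convolution of $F$ with a smooth, nonnegative, compactly supported mollifier, and let $\tilde h_\tau$ be the corresponding convolution of $h_\tau$. By Lemma \ref{le:aff}, the second differences of $F$ along $k_j$ lie in $\real_+a^j$. Hence
\[
\partial_{k_j}^2\tilde F=\rho_j\,a^j
\]
for a smooth function $\rho_j\ge0$. Derivatives commute, so for $j\ge1$ we have
\[
(\partial_{k_j}^2\rho_0)\,a^0=(\partial_{k_0}^2\rho_j)\,a^j .
\]
By independence, $\partial^2_{k_j}\rho_0=0$. A nonnegative affine function on a line is constant, so $\partial_{k_j}\rho_0=0$. Also $\partial_w\rho_0=0$, because $\partial_w\tilde F$ is affine. Since $k_0=w-k_1-\dots-k_l$, we obtain $\partial_{k_0}\rho_0=0$, that is, $\partial_{k_0}^3\tilde F=0$.

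Now let $\tau\in\Gamma$. The function $h=\tilde h_\tau$ is convex and satisfies
\[
h(x+tk_0)=h(x)+t\beta(x)+t^2\gamma(x),\qquad\beta=\partial_{k_0}h .
\]
Given $x,y$ and $0<s<1$, write
\[
x+tk_0=(1-s)\Big(y+\frac{t}{1-s}k_0\Big)+sz,
\]
where $z$ does not depend on $t$. Apply convexity, divide by $t^2$ and let $t\to\infty$. This gives $\gamma(x)\le\gamma(y)/(1-s)$, so $\gamma$ is constant. Consequently $h+t\beta$ is convex for every real $t$, which forces $\beta$ to be affine.

Since $\Gamma$ has nonempty interior, $\partial_{k_0}\tilde F$ is affine. Letting the mollifier tend to the Dirac mass, we find that $\partial_{k_0}F$ is affine. Thus $k_0\in W$. \qed

\subsection{Proof of Proposition \ref{pr:gap}}

We build a flag of subspaces and bound the dimension that $\cL$ loses at each step. A single step can lose about $n$ dimensions. The point of the proof is that many consecutive steps lose much less on average. The tools are Hurwitz--Radon relations, a theorem of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst}, and a trace argument of the kind used for the Welch bound \cite{welch}.

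\paragraph{Step 1: a flag.}
Let $T_1=\real^n$ and $\cL_1=\cL$, and choose $P_1\in\cL$ positive definite. Suppose that $\cL_j$ is a space of forms on $T_j\neq\{0\}$ that contains a positive definite form $P_j$. Let $\mu_j$ be the least positive index in $\cL_j$.

Choose $A\in\cL_j$ of index $\mu_j$, and let $t>0$ be least such that $P_{j+1}=A+tP_j\succeq0$. Let $U_j\subseteq T_j$ be the kernel of $P_{j+1}$. The form $A$ is negative definite on $U_j$, and $P_{j+1}-\epsilon P_j$ has index $\dim U_j$ for small $\epsilon>0$. Hence $\dim U_j=\mu_j$.

Let $T_{j+1}$ be a complement of $U_j$ in $T_j$. Let $\cL_{j+1}$ consist of the forms in $\cL_j$ whose kernel contains $U_j$. They can be regarded as forms on $T_{j+1}$, with the same index, and $P_{j+1}$ is positive definite there. The process ends with
\[
\real^n=U_1\oplus\dots\oplus U_l,\qquad\cL_{l+1}=\{0\},\qquad m\le\mu_1\le\dots\le\mu_l .
\]

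We claim that
\begin{equation}\label{eq:row}
\dim\cL_j-\dim\cL_{j+1}\le n .
\end{equation}
Fix $0\ne v\in U_j$, and let $A\in\cL_j$ satisfy $Av=0$. For small $|t|$, the form $P_{j+1}+tA$ has at most $\mu_j$ nonpositive eigenvalues on $T_j$, and one of them is zero. Its index is less than $\mu_j$, so it is positive semidefinite. Since this holds for both signs of $t$, the form vanishes on $U_j$, and so $U_j$ lies in its kernel. Thus $A\in\cL_{j+1}$, which proves \eqref{eq:row}.

In Steps 2--5 we consider $s$ consecutive indices with the same value $\mu_j=\mu$, and we relabel them $1,\dots,s$. We put $R=T_{s+1}$, $N=\dim R$ and $\kappa=\gcd(\mu,4)$. We shall prove that
\begin{equation}\label{eq:group}
\dim\cL_1-\dim\cL_{s+1}\le\Big(\frac{\kappa s}{\mu}+O_\mu(\sqrt s)\Big)N+O_{\mu,s}(1).
\end{equation}

\paragraph{Step 2: passage to Gram matrices.}
Give $U_j$ the inner product $P_j$, and identify it with $\real^\mu$ through an orthonormal basis. Give $R$ the inner product $P_{s+1}$. Consider the forms $A_j\in\cL_j$ with $A_j(U_j,U_i)=0$ for all $i\le s$. Each of them defines a map $B_j:U_j\to R$ by $\langle z,B_jx\rangle=A_j(z,x)$. These maps form a linear space $\cB_j$, and
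\begin{equation}\label{eq:B}
\dim\cL_j-\dim\cL_{j+1}\le\dim\cB_j+s\mu^2 .
\end{equation}

Choose such forms $A_j$ and real numbers $d_j$. Put $\epsilon_j=\epsilon^{3^{s-j}}$ for $j\le s$, and $\epsilon_{s+1}=1$. Evaluate
\[
P_{s+1}+\sum_{j=1}^s\big(d_j\epsilon_j^2P_j+\epsilon_jA_j\big)\in\cL_1
\]
at $z+\sum_jx_j/\epsilon_j$, where $z\in R$ and $x_j\in U_j$. As $\epsilon\to0$ we have $\epsilon_j/\epsilon_{j+1}^2\to0$, so the result converges to
\[
|z|^2+2\Big\langle z,\sum_jB_jx_j\Big\rangle+\sum_jd_j|x_j|^2 .
\]
After completing the square in $z$, this limit has the same index and nullity as
\begin{equation}\label{eq:gram}
\sum_jd_j|x_j|^2-\Big|\sum_jB_jx_j\Big|^2 .
\end{equation}
The index of \eqref{eq:gram} cannot lie in $\{1,\dots,\mu-1\}$. Otherwise a small common increase of the $d_j$ would make the limit nonsingular without changing its index. For small $\epsilon$, the space $\cL_1$ would then contain a form of that index.

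Taking only one $B_j$ nonzero, we see that $B_j^TB_j$ is a multiple of the identity. The diagonal blocks in \eqref{eq:gram} can therefore be absorbed in the $d_j$. Call a symmetric block matrix $(G_{ij})_{i,j\le s}$, with $\mu\times\mu$ blocks and $G_{ii}=0$, \emph{admissible} if its largest eigenvalue has multiplicity at least $\mu$. We have shown that the blocks $G_{ij}=B_i^TB_j$, $i\ne j$, form an admissible matrix for all $B_j\in\cB_j$.

\paragraph{Step 3: making the blocks independent.}
For $i\ne j$, let $\cG_{ij}$ be the span of the products $B^TB'$ with $B\in\cB_i$ and $B'\in\cB_j$. Let $\Lambda=s^2\mu^4$. If some $\cG_{ij}$ becomes smaller when the spaces $\cB_1,\dots,\cB_s$ are replaced by subspaces of codimension at most $\Lambda$, make this replacement. This can happen at most $s^2\mu^2$ times, so $\sum_j\dim\cB_j$ decreases by $O_{\mu,s}(1)$ in total. We keep the notation $\cB_j$, $\cG_{ij}$ for the final spaces.

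For each $i<j$, choose pairs $(B,B')\in\cB_i\times\cB_j$ whose products $B^TB'$ form a basis of $\cG_{ij}$. Choose all the pairs one at a time, and require the ranges of each new pair to be orthogonal to the ranges of all earlier pairs. The earlier ranges span a space of dimension at most $s^2\mu^3$. So the requirement imposes at most $\Lambda$ linear conditions on each $\cB_j$. The products of the maps that satisfy it still span $\cG_{ij}$, and the choice is always possible.

Now prescribe any $G_{ij}\in\cG_{ij}$ for $i<j$. Multiply the first member of each pair by the corresponding coordinate of $G_{ij}$. For each $j$, let $B_j$ be the sum of all the resulting maps that were chosen in $\cB_j$. By orthogonality, $B_i^TB_j=G_{ij}$. Hence \emph{every} symmetric block matrix with zero diagonal blocks and with $G_{ij}\in\cG_{ij}$ is admissible.

\paragraph{Step 4: most of the spaces $\cG_{ij}$ have dimension at most $\kappa$.}
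Keeping a single pair of nonzero blocks, we find that all singular values of any $G\in\cG_{ij}$ coincide. So $\cG_{ij}$ is a \emph{space of similarities}, meaning a linear space of multiples of orthogonal matrices.

Let $\cG$ be any space of similarities of $\real^\mu$, with a basis $E_0,E_1,\dots$ that is orthonormal for $\tr(EE'^T)/\mu$. Polarization gives $E_aE_b^T+E_bE_a^T=0$ for $a\ne b$. Thus the matrices $J_a=E_aE_0^T$, $a\ge1$, are skew-symmetric, orthogonal and pairwise anticommuting. If $\dim\cG\ge2$, they define a complex structure, so $2\mid\mu$. If $\dim\cG\ge3$, they define a quaternionic structure, so $4\mid\mu$. Therefore $\dim\cG\le4$ implies $\dim\cG\le\kappa$. If $\dim\cG\ge5$, then
\begin{equation}\label{eq:hol}
E_1E_2^TE_3E_0^T=-J_1J_2J_3
\end{equation}
is symmetric and orthogonal, and it anticommutes with $J_4$. In particular, it is not a multiple of the identity.

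Next take four distinct indices $i,i',j,j'$ and orthogonal matrices
\[
X_1\in\cG_{ij},\qquad X_2\in\cG_{i'j},\qquad X_3\in\cG_{i'j'},\qquad X_4\in\cG_{ij'} .
\]
We claim that the symmetric part of $H=X_1X_2^TX_3X_4^T$ is a multiple of the identity. Consider the block matrix whose only nonzero blocks are these four and their transposes. After orthogonal changes of basis in the blocks, it is a cycle of length four with three blocks equal to $I$ and one equal to $H$. Over the complex numbers it splits into $4\times4$ matrices, one for each eigenvalue $e^{\mathrm{i}\phi}$ of $H$, where $|\phi|\le\pi$. Such a matrix has the eigenvalues
\[
2\cos\frac{\phi+2\pi k}{4},\qquad k=0,1,2,3 .
\]
The largest of them is $2\cos(\phi/4)$, and it is simple if $|\phi|<\pi$. Admissibility therefore forces all $\mu$ values of $|\phi|$ to be equal. This proves the claim.

The five-dimensional spaces of similarities of $\real^\mu$ form a compact subset of a Grassmannian. By \eqref{eq:hol} and continuity, each of them has a neighborhood in this set with the following property: any four members of the neighborhood contain orthogonal matrices $X_1,\dots,X_4$, respectively, for which the symmetric part of $X_1X_2^TX_3X_4^T$ is not a multiple of the identity. Fix a finite cover by such neighborhoods, depending only on $\mu$.

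Color each ordered pair $(i,j)$ with $\dim\cG_{ij}\ge5$ by a member of the cover that contains a five-dimensional subspace of $\cG_{ij}$. By the claim, no color contains a rectangle $\{i,i'\}\times\{j,j'\}$ with $i\neq i'$ and $j\neq j'$. A subset of $\{1,\dots,s\}^2$ with no such rectangle has $O(s^{3/2})$ elements \cite{kst}. Hence $\dim\cG_{ij}\le\kappa$ for all but $O_\mu(s^{3/2})$ pairs.

\paragraph{Step 5: a trace inequality.}
Let $b_j=\dim\cB_j$ and $b=\sum_jb_j$. We may assume $N>0$, since otherwise $b=0$. Choose a basis $(B_{j,\alpha})_\alpha$ of $\cB_j$ that is orthonormal for $\tr(B^TB')/\mu$. Since $B^TB$ is a multiple of the identity on $\cB_j$, the vectors $(B_{j,\alpha}v)_\alpha$ are orthonormal for every unit vector $v$. Hence
\[
Q_j=\sum_\alpha B_{j,\alpha}B_{j,\alpha}^T
\]
is a sum of $\mu$ orthogonal projections of rank $b_j$. Thus $\tr Q_j=\mu b_j$, and $\tr(Q_iQ_j)\le\mu^2N$ for all $i,j$.

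For $i\ne j$ there is a better estimate. Fix a unit vector $v$, and let $e$ run over an orthonormal basis of $\cG_{ij}v$. Each product $B_{i,\alpha}^TB_{j,\beta}$ is a similarity in $\cG_{ij}$. So, by Bessel's inequality,
\[
\tr(Q_iQ_j)=\mu\sum_{\alpha,\beta}|B_{i,\alpha}^TB_{j,\beta}v|^2
=\mu\sum_{\alpha,e}\sum_\beta\langle B_{i,\alpha}e,B_{j,\beta}v\rangle^2
\le\mu\,b_i\dim\cG_{ij}.
\]
The Cauchy--Schwarz inequality for the eigenvalues of $\sum_jQ_j$, together with Step 4, now gives
\[
\frac{(\mu b)^2}{N}\le\sum_{i,j}\tr(Q_iQ_j)\le\mu\kappa s\,b+O_\mu(s^{3/2})N .
\]
If $b/N>\kappa s/\mu$, division by $\mu^2b$ yields $b/N\le\kappa s/\mu+O_\mu(\sqrt s)$. So this bound holds in every case. With \eqref{eq:B} and the loss in Step 3, it proves \eqref{eq:group}.

\paragraph{Step 6: summation.}
We return to the whole flag and fix integers $M$ and $s$. There are at most $n/M$ indices with $\mu_j>M$. By \eqref{eq:row}, they contribute at most $n^2/M$ to $\dim\cL$.

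The sequence $(\mu_j)$ is nondecreasing. So the other indices can be split into groups of $s$ consecutive indices with equal $\mu_j$, with fewer than $sM$ indices left over. The leftover indices contribute at most $sMn$. Across a group, $\dim T_j$ drops from $N+s\mu$ to $N$, and
\[
\frac{\kappa s}{\mu}N\le\frac{\kappa}{2\mu^2}\big[(N+s\mu)^2-N^2\big]\le c_m\big[(N+s\mu)^2-N^2\big].
\]
The brackets add up to at most $n^2$, and there are at most $n/s$ groups. From \eqref{eq:group} we obtain
\[
\dim\cL\le c_mn^2+\frac{n^2}{M}+O_M\Big(\frac{n^2}{\sqrt s}\Big)+O_{M,s}(n).
\]
Divide by $n^2$ and let first $n$, then $s$, and then $M$ tend to infinity. This proves the proposition. \qed

\begin{thebibliography}{99}

\bibitem{as} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{beck} A. Beck, Quadratic matrix programming, \emph{SIAM J. Optim.} 17 (2007), 1224--1238.

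\bibitem{be} A. Beck and Y.~C. Eldar, Strong duality in nonconvex quadratic optimization with two quadratic constraints, \emph{SIAM J. Optim.} 17 (2006), 844--860.

\bibitem{bt} A. Ben-Tal and M. Teboulle, Hidden convexity in some nonconvex quadratically constrained quadratic programming, \emph{Math. Program.} 72 (1996), 51--63.

\bibitem{cdrs} V. Chandrasekaran, T. Duff, J.~I. Rodriguez and K. Shu, Lagrangian dual sections: a topological perspective on hidden convexity, arXiv:2510.06112, 2025.

\bibitem{gl} M.~A. Goberna and M.~A. L\'opez, \emph{Linear Semi-Infinite Optimization}, Wiley, 1998.

\bibitem{kst} T. K\H{o}v\'ari, V.~T. S\'os and P. Tur\'an, On a problem of K. Zarankiewicz, \emph{Colloq. Math.} 3 (1954), 50--57.

\bibitem{kuiper} N.~H. Kuiper, Minimal total absolute curvature for immersions, \emph{Invent. Math.} 10 (1970), 209--238.

\bibitem{lat} V. Latorre, Duality for non-convex composite functions via the Fenchel--Rockafellar perturbation framework, arXiv:2510.05741, 2025.

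\bibitem{polik} I. P\'olik and T. Terlaky, A survey of the S-lemma, \emph{SIAM Rev.} 49 (2007), 371--418.

\bibitem{rsw} A. Ramachandran, K. Shu and A.~L. Wang, Hidden convexity, optimization, and algorithms on rotation matrices, arXiv:2304.08596, 2023.

\bibitem{rock70} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{rock74} R.~T. Rockafellar, \emph{Conjugate Duality and Optimization}, SIAM, 1974.

\bibitem{vielma} J.~P. Vielma, Convex analysis for composite functions without K-convexity, arXiv:2601.10843, 2026.

\bibitem{wk1} A.~L. Wang and F. K{\i}l{\i}n\c{c}-Karzan, On the tightness of SDP relaxations of QCQPs, \emph{Math. Program.} 193 (2022), 33--73.

\bibitem{wk2} A.~L. Wang and F. K{\i}l{\i}n\c{c}-Karzan, On semidefinite descriptions for convex hulls of quadratic programs, arXiv:2403.04752, 2024.

\bibitem{welch} L.~R. Welch, Lower bounds on the maximum cross correlation of signals, \emph{IEEE Trans. Inform. Theory} 20 (1974), 397--399.

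\bibitem{zl} F. Zhou and S.~H. Low, Conditions for exact convex relaxation and no spurious local optima, arXiv:2102.11946, 2021.

\end{thebibliography}

\end{document}
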